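# The hidden layer size at which a dense random binary autoencoder reconstructs every input

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an autoencoder with $N_x$ binary inputs, $N_y\ge N_x$ binary hidden neurons and tied random $\{0,1\}$ weights of constant density. Each layer has one shared threshold, which may be tuned to the input. How large must the hidden layer be for one weight matrix to reconstruct all $2^{N_x}$ inputs exactly? It is proved that, as $N_x\to\infty$, there is a sharp transition at $N_y=N_x^2/\pi$. Below it exponentially many inputs are lost, and the exponent is found. Neither the transition nor the exponent improves if the hidden layer uses k-winners-take-all or any nonnegative nondecreasing real activation, even one chosen for each input. The tuning matters: with individual thresholds fixed in advance within $O(\sqrt{N_x})$ of the mean overlap, some half-active input still fails at $N_y=1.43\,N_x^2/\pi$.

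## 1 Introduction

The olfactory circuit of a fruit fly projects its input through nearly random connections to a much larger layer, where common inhibition decides how many cells fire [1]. Osaulenko [2] turned this circuit into an autoencoder by decoding with the transposed weights. His main observation is that a sufficiently large network needs no learning: two adjustable thresholds are enough to recover any input exactly.

The experiments in [2] draw the input at random, so they describe a typical input. A network, however, has only one weight matrix, and some inputs fit this matrix badly. When does the last such input disappear? How many are there before that? Would real-valued neurons remove them sooner?

This paper answers these questions for weights of constant density, in the limit of a large input layer. The last bad input disappears at $N_x^2/\pi$ hidden neurons, whatever the density. For smaller layers the number of bad inputs is given, on the exponential scale, by a one-dimensional Gaussian integral.

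The answer to the third question is unexpected. Rounding a neuron to one bit usually costs a constant factor in the number of neurons. Here it costs nothing to leading order, compared with any nonnegative monotone activation. A bad input has to defeat all thresholds at once, and a sum of step functions over all thresholds is a linear function. So one adjustable number, shared by the whole layer, does the work of analog neurons.

The results are stated in Sections 2–4. All proofs are in the appendix.

## 2 The threshold model

Let $\mathbf x\in\{0,1\}^{N_x}$ be an input with $a_x$ ones. The model of [2] is

$$\mathbf y=\theta(\mathbf w\mathbf x-t_y),\qquad \mathbf x^r=\theta(\mathbf w^T\mathbf y-t_x).$$

Here $\theta(u)$ is $1$ for $u\ge0$ and $0$ otherwise, and $t_y,t_x$ are scalars. The rows of $\mathbf w\in\{0,1\}^{N_y\times N_x}$ are independent and uniform among vectors with $a_w$ ones. The elements of $\mathbf z=\mathbf w\mathbf x$ are called overlaps.

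Put $\mathbf v=\mathbf w^T\mathbf y$. Some $t_x$ gives $\mathbf x^r=\mathbf x$ exactly when

$$v_j>v_{j'}\quad\text{whenever }x_j=1,\ x_{j'}=0. \tag{1}$$

An input is **lost** if (1) fails for every $t_y$.

Throughout the paper it is assumed that

$$N_x\to\infty,\qquad a_w/N_x\to\rho\in(0,1),\qquad N_y\ge N_x,\qquad N_y/N_x^2\to\alpha\in[0,\infty]. \tag{2}$$

"With high probability" (w.h.p.) means with probability tending to one. Logarithms are natural.

Let $G$ be a standard normal variable with density $\phi$. For an input sparsity $s\in(0,1)$, define $q_s$ by $\mathbb P(G>q_s)=s$ and put

$$\alpha_c(s)=2\phi(q_s)^2=\frac1\pi e^{-q_s^2}.$$

For $0\le\alpha<\alpha_c(s)$ there is a unique function $p(g)=1/(1+e^{-\lambda g-\tau})$, with $\lambda\ge0$, such that

$$\mathbb E\,p(G)=s,\qquad \mathbb E\,[G\,p(G)]=\sqrt{\alpha/2} \tag{3}$$

(see 7.2). With $h$ the binary entropy, define

$$\Psi(\alpha,s)=\mathbb E\,h(p(G))>0.$$

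**Theorem 1 (all inputs).** *Assume (2). If $\alpha>1/\pi$, then w.h.p. no input is lost. If $\alpha<1/\pi$, then w.h.p. the number of lost inputs is $\exp\big(N_x(\Psi(\alpha,\tfrac12)+o(1))\big)$.*

**Theorem 2 (given sparsity).** *Assume (2) and $a_x/N_x\to s\in(0,1)$. If $\alpha>\alpha_c(s)$, then w.h.p. no input with $a_x$ ones is lost. If $\alpha<\alpha_c(s)$, then w.h.p. the number of lost inputs with $a_x$ ones is $\exp\big(N_x(\Psi(\alpha,s)+o(1))\big)$.*

The weight density $\rho$ does not appear in the answers. The proof uses only integer thresholds within $\sqrt{N_x}\log N_x$ of the mean overlap $a_xa_w/N_x$, so the search for $t_y$ can be limited to them.

### Intuition for the constant

The following calculation is only a guide. Suppose the hidden neurons output their centered overlaps, and put $\kappa_0=\rho(1-\rho)$. For an active cell $j$ and a silent cell $j'$,

$$v_{j'}-v_j\approx-\kappa_0N_y+\sum_{l\ne j,j'}x_lS_l,\qquad S_l=\sum_i(w_{ij'}-w_{ij})(w_{il}-\rho).$$

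The $S_l$ are nearly independent Gaussians with standard deviation $\kappa_0\sqrt{2N_y}$. The worst input activates the cells with $S_l>0$ and collects $\kappa_0N_x\sqrt{N_y/\pi}$. This balances the first term at $N_y=N_x^2/\pi$.

For binary neurons there are two difficulties. A lost input may violate (1) at a different pair of cells for each threshold. Also, the input just described might be rescued by an extreme threshold that leaves only a few neurons active. Sections 7.3 and 7.4 deal with these in turn.

## 3 k-winners-take-all and real-valued models

Rank the hidden neurons by decreasing overlap, with ties broken by index. A **monotone code** of $\mathbf x$ is a nonzero vector $\mathbf y\in[0,\infty)^{N_y}$ that does not increase along this ranking.

Examples are the nonzero threshold codes and the k-winners-take-all (kWTA) codes, which activate the first $k\ge1$ neurons. A nonzero output of any nonnegative nondecreasing activation, such as a sigmoid or ReLU, is another example. The activation may be chosen with full knowledge of $\mathbf x$ and $\mathbf w$.

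Call an input **reversed** if there are cells $j,j'$ with $x_j=1$, $x_{j'}=0$ and $v_{j'}>v_j$ for every monotone code.

**Theorem 3.** *Assume (2), $a_x/N_x\to s\in(0,1)$ and $\alpha<\alpha_c(s)$. Then w.h.p. the number of reversed inputs with $a_x$ ones is $\exp\big(N_x(\Psi(\alpha,s)+o(1))\big)$.*

Neither a threshold decoder nor a kWTA decoder can return a reversed input from a monotone code. In the other direction, the kWTA model reproduces every reconstruction of the threshold model. Therefore Theorems 1 and 2 hold unchanged for the kWTA model of [2] with tuned numbers of winners. They also hold for the model that picks the best monotone code for each input.

## 4 On the fixed thresholds

The appendix of [2] argues informally that one dynamic threshold is better than many fixed individual ones. The next result proves a worst-case form of this. Let

$$c_0=\int_0^1(1-q^2)^{-1/4}\,dq=1.198\ldots,\qquad c_0^2=1.435\ldots$$

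**Theorem 4.** *Assume (2) with $N_x$ even and $0<\alpha<c_0^2/\pi$. Give hidden neuron $i$ a deterministic integer threshold $t_i$, with $\max_i|t_i-a_w/2|=O(\sqrt{N_x})$. Then w.h.p. some input with $N_x/2$ ones is not reconstructed for any $t_x$.*

Thus for $1/\pi<\alpha<c_0^2/\pi$ the shared dynamic threshold reconstructs every input, while such fixed thresholds do not.

## 5 Related works

The closest result is by Mazumdar and Sangwan [3]. They decode a $k$-sparse binary vector by the largest elements of $\mathbf w^T\mathbf y$, the linear estimator of [4]. For Gaussian weights they show that $O(k\log N_x)$ sign measurements recover one given input. Bounds that hold for all signals at once are known for related estimators, with unspecified constants; see [5] for recent rates. That some multiple of $N_x^2$ neurons suffices here follows from a standard union bound. The contributions of this paper are the matching lower bound, the constant, the exponent $\Psi$, and the optimality of binary neurons among monotone codes.

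Other decoders can use fewer neurons. With Gaussian weights, the iterative decoder analyzed in [6] recovers all $k$-sparse binary vectors from about $k^{3/2}$ measurements, as noted in [3]. Melkman et al. [7] give a random $\pm1$ threshold encoder which, applied to the whole cube, is injective with $O(N_x^{3/2})$ neurons.

Autoencoders with learned weights are studied in [8] for random patterns and in [9] for the average error. Adaptive thresholds also improve one-bit sensing in [10], but there each measurement gets its own threshold.

Several tools are borrowed. Lemma 5 is Lindeberg's method as used in [11]. Lemma 6 is the Sudakov–Fernique inequality in the form proved in [12]. Inequality (7) is modeled on the contraction principle [13]. Section 7.5 uses the greedy choice of spins from [14] and Knuth's balancing trick [15].

## 6 Questions and discussion

The results are asymptotic. For the fruit fly values $N_x=50$ and $N_y=2000$, the quantity $N_x^2/\pi$ is about 800. This is only a comparison of scales, since finite-size corrections may be large and real odors are not binary. The width of the transition remains open.

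Theorem 4 gives only a lower bound for fixed thresholds. Its proof compares the network with a mixed spin glass, whose ground state energy presumably determines the exact constant.

The binary matching pursuit of [2] is not covered by Theorem 3, because its codes need not be monotone. Can its feedback from the output reconstruct every input with $o(N_x^2)$ neurons?

## 7 Appendix

### 7.1 Notation and two comparison lemmas

Write $n=N_x$, $m=N_y$, $a=a_x$, $d=a_w$, and let $w_i$ be row $i$. The number of ones in $x$ is $|x|$. Put

$$\mu=\frac{ad}{n},\quad R=\sqrt n\log n,\quad \kappa=\frac{d(n-d)}{n(n-1)},\quad \kappa'=\frac{(d-1)(n-d-1)}{(n-2)(n-3)}.$$

Both $\kappa$ and $\kappa'$ tend to $\kappa_0=\rho(1-\rho)$. Positive constants $c,C$ do not depend on $n$.

We use the inequalities of Hoeffding (also for sampling without replacement), Azuma, McDiarmid and Doob. We also use the central and local limit theorems for hypergeometric variables.

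For a vector $V$ indexed by a finite set, let $F(V)=\log\sum_xe^{V_x}$. This function is 1-Lipschitz in the maximum norm.

**Lemma 5.** *Let $V_1,\dots,V_m$ be independent centered random vectors with $\|V_i\|_\infty\le b$. Let $Z$ be a centered Gaussian vector with the covariance of $\sum_iV_i$. Then $|\mathbb EF(\sum_iV_i)-\mathbb EF(Z)|\le Cmb^3$, where $C$ is absolute.*

*Proof.* The third derivative of $F$ in a direction $u$ is a third central moment of the elements of $u$, so its size is at most $8\|u\|_\infty^3$.

Replace one $V_i$ by $(V_i'+V_i'')/\sqrt2$, using independent copies. The first two moments agree, so by Taylor's formula $\mathbb EF$ changes by $O(b^3)$. Do this for all summands and repeat. After $r$ rounds there are $2^rm$ summands of norm at most $2^{-r/2}b$, so the next round costs $O(2^{-r/2}mb^3)$.

The costs sum to $O(mb^3)$. The sums converge in law to $Z$ with bounded second moments, so the expectations converge to $\mathbb EF(Z)$. ∎

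**Lemma 6.** *Let $Z,Z'$ be centered Gaussian vectors with $\mathbb E(Z_x-Z_{x'})^2\le\mathbb E(Z'_x-Z'_{x'})^2+\gamma$ for all $x,x'$. Then $\mathbb EF(Z)\le\mathbb EF(Z')+\gamma/4$.*

*Proof.* Take $Z,Z'$ independent. Put $Z(u)=\sqrt u\,Z+\sqrt{1-u}\,Z'$ and $\pi_x=e^{Z_x(u)-F(Z(u))}$. Gaussian integration by parts gives

$$\frac{d}{du}\mathbb EF(Z(u))=\frac14\sum_{x,x'}\mathbb E[\pi_x\pi_{x'}]\Big(\mathbb E(Z_x-Z_{x'})^2-\mathbb E(Z'_x-Z'_{x'})^2\Big)\le\frac\gamma4.\qquad∎$$

### 7.2 The exponent

For $\lambda\ge0$ let $p_\lambda(g)=1/(1+e^{-\lambda g-\tau(\lambda)})$, where $\tau(\lambda)$ is the unique number with $\mathbb Ep_\lambda(G)=s$. It depends continuously on $\lambda$.

For $\lambda'>\lambda$, the difference $p_{\lambda'}-p_\lambda$ has mean zero and changes sign once, from negative to positive. Hence $\mathbb E[Gp_\lambda(G)]$ is strictly increasing. It starts at $0$. It tends to $\phi(q_s)$, because $p_\lambda$ tends to the indicator of $(q_s,\infty)$ almost everywhere. So (3) has a unique solution.

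The identity $h(1/(1+e^{-u}))=\log(1+e^u)-u/(1+e^{-u})$ gives, at this solution,

$$\Psi(\alpha,s)=\mathbb E\log(1+e^{\lambda G+\tau})-\tau s-\lambda\sqrt{\alpha/2}. \tag{4}$$

### 7.3 Upper bound on the number of lost inputs

Let $\mathcal L_a$ be the number of lost inputs with $a$ ones. Clearly $\mathcal L_0=\mathcal L_n=0$.

**Proposition 7.** *Assume (2) with $\alpha>0$, and fix $\lambda>0$ and $\tau\in\mathbb R$. W.h.p., uniformly in $1\le a\le n-1$,*

$$\log\mathcal L_a\le n\,\mathbb E\log(1+e^{\lambda G+\tau})-\tau a-(1-o(1))\lambda\sqrt{m/2}+o(n). \tag{5}$$

*Proof.* **Witnesses.** Let $T$ be the set of integers within $R$ of $\mu$. A witness is a list $\omega=(j_t,j'_t)_{t\in T}$ of pairs of cells. Let $X_\omega$ be the set of inputs with $a$ ones such that $x_{j_t}=1$ and $x_{j'_t}=0$ for all $t$. For $x\in X_\omega$ and a row $w$, define

$$f_x(w)=\sum_{t\in T}(w_{j'_t}-w_{j_t})\,\mathbf 1[w\cdot x\ge t].$$

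If $x$ is lost, choose for each $t$ a pair that violates (1). This gives a witness with $x\in X_\omega$ and $\sum_if_x(w_i)\ge0$.

There are at most $n^{1+2|T|}=\exp(O(\sqrt n\log^2n))$ pairs $(a,\omega)$. Fix one with $X_\omega$ nonempty.

**The mean.** Let $x_j=1$ and $x_{j'}=0$. The events $(w_j,w_{j'})=(1,0)$ and $(w_j,w_{j'})=(0,1)$ each have probability $\kappa$. On either event, the rest of the row is a uniform $(d-1)$-subset of the other $n-2$ cells. Let $\zeta$ be its overlap with $x$. The full overlap is $\zeta+1$ on the first event and $\zeta$ on the second. Therefore

$$\mathbb E\,(w_{j'}-w_j)\mathbf 1[w\cdot x\ge t]=-\kappa\,\mathbb P(\zeta=t-1). \tag{6}$$

The law of $\zeta$ does not depend on the pair, and $\mathbb E\zeta=\mu+O(1)$. By Hoeffding's inequality, uniformly,

$$\mathbb Ef_x=-\kappa\,\mathbb P(\zeta+1\in T)=-(1-o(1))\kappa.$$

**The increments.** For integers $z,z'$ put

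$$\Delta_t(z,z')=|z-z'|\,\mathbf 1[\min(z,z')<t\le\max(z,z')],$$

so that $\sum_{t\in\mathbb Z}\Delta_t(z,z')=(z-z')^2$.

Take $x,x'\in X_\omega$. At most $|w\cdot x-w\cdot x'|$ thresholds contribute to $f_x(w)-f_{x'}(w)$. By Cauchy–Schwarz,

$$(f_x(w)-f_{x'}(w))^2\le\sum_{t\in T}\Delta_t(w\cdot x,w\cdot x')\,\mathbf 1[w_{j_t}\ne w_{j'_t}].$$

In term $t$, condition on $(w_{j_t},w_{j'_t})$ as above. Let $\zeta,\zeta'$ be the overlaps of the rest of the row with $x,x'$. Both inputs are one at $j_t$ and zero at $j'_t$, so the joint law of $(\zeta,\zeta')$ is the same for all $t$. It follows that

$$\begin{aligned}\mathbb E(f_x-f_{x'})^2&\le\kappa\sum_{t\in\mathbb Z}\mathbb E\big[\Delta_t(\zeta+1,\zeta'+1)+\Delta_t(\zeta,\zeta')\big]\\&=2\kappa\,\mathbb E(\zeta-\zeta')^2=2\kappa\kappa'\|x-x'\|_2^2.\end{aligned} \tag{7}$$

The last step is the variance formula for sampling without replacement, applied to $x-x'$, whose elements sum to zero.

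**Comparison with a linear model.** Put $\beta=\lambda/\sqrt{2\kappa\kappa'm}$ and

$$\Phi_\omega=\log\sum_{x\in X_\omega}\exp\Big(\beta\sum_i\big(f_x(w_i)-\mathbb Ef_x\big)\Big).$$

Since $|f_x|\le|T|$, Lemma 5 replaces the exponents by a Gaussian vector at a cost of $O(m\beta^3R^3)=o(n)$. By (7), the increment variances of this vector are at most those of $\lambda g\cdot x$, where $g$ is standard normal in $\mathbb R^n$. Lemma 6 gives

$$\mathbb E\Phi_\omega\le\mathbb E\log\sum_{|x|=a}e^{\lambda g\cdot x}+o(n)\le n\,\mathbb E\log(1+e^{\lambda G+\tau})-\tau a+o(n).$$

Changing one row changes $\Phi_\omega$ by at most $2\beta|T|$. By McDiarmid's inequality,

$$\mathbb P(\Phi_\omega>\mathbb E\Phi_\omega+n^{0.9})\le\exp(-cn^{0.8}/\log^2n).$$

This permits a union bound over all $(a,\omega)$.

Finally, the number of $x\in X_\omega$ with $\sum_if_x(w_i)\ge0$ is at most

$$\sum_{x\in X_\omega}e^{\beta\sum_if_x(w_i)}=\exp\big(\Phi_\omega-(1-o(1))\lambda\sqrt{m/2}\big).$$

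Summing over $\omega$ proves (5). ∎

**Upper bounds in Theorems 1–3.** For $0<\alpha<\alpha_c(s)$, take $\lambda,\tau$ from (3). By (4), the right side of (5) is $n\Psi(\alpha,s)+o(n)$. For $\alpha=0$, use $\mathcal L_a\le\binom na$ and $\Psi(0,s)=h(s)$.

For $\alpha>\alpha_c(s)$, take $\tau=-\lambda q_s$. We have $\log(1+e^u)\le\log2+u_+$ and $\mathbb E(G-q_s)_+=\phi(q_s)-sq_s$. So the right side of (5) is at most

$$n\log2+\lambda\big(n\phi(q_s)-(1-o(1))\sqrt{m/2}\big)+o(n).$$

This is negative for a large fixed $\lambda$, and then $\mathcal L_a=0$.

For $s=1/2$ both choices have $\tau=0$. The bound (5) is then the same for all $a$, which gives the upper bounds in Theorem 1. Reversed inputs are lost, so the upper bound in Theorem 3 also follows.

### 7.4 Construction of reversed inputs

It remains to prove the lower bound in Theorem 3. It implies the lower bound in Theorem 2 and, with $a=\lfloor n/2\rfloor$, the one in Theorem 1.

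Put $\epsilon_i=w_{i2}-w_{i1}$ and $\Sigma=\sum_i\epsilon_i$. A *prefix sum* is the sum of $\epsilon_i$ over the first $k\ge1$ rows of the ranking. We sample an input with $x_1=1$ and $x_2=0$ for which, w.h.p.,

$$|x|=a\quad\text{and every prefix sum is at least }\min(1,\Sigma). \tag{8}$$

**Step 1: parameters.** Let $\lambda$ solve (3), and put $\nu=\kappa_0\sqrt{2\alpha}$. If $\alpha>0$, fix $\lambda'>\lambda$ and put $L=\lambda'/\nu$. If $\alpha=0$, put $\lambda'=0$ and take a large constant $L$. In both cases $L\nu=\lambda'$.

Write $J=\mathbb E[p_{\lambda'}(G)(1-p_{\lambda'}(G))]$. For all small fixed $\delta>0$,

$$2\kappa_0(1-\delta)LJ>1. \tag{9}$$

For $\alpha=0$ this holds by the choice of $L$. For $\alpha>0$, integration by parts and 7.2 give $2\kappa_0LJ=\sqrt{2/\alpha}\;\mathbb E[Gp_{\lambda'}(G)]>1$.

**Step 2: the input.** Call the rows $i\le K=\lfloor n^{0.8}\rfloor$ *special*, and the other $M=m-K$ rows *ordinary*. Split the cells $3,\dots,n$ into three sets. The set $B$ consists of $b=\lfloor n^{0.95}\rfloor$ disjoint pairs, the set $Q$ has $\lfloor\delta n\rfloor$ cells, and $A$ is the rest.

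- In each pair $(l,l')$ of $B$, activate exactly one cell. Choose $x_l-x_{l'}$ to be the sign of $\sum_{i\le K}\epsilon_i(w_{il}-w_{il'})$, with a fair coin for a tie.
- Given the weights, activate the cells $l\in A$ independently with probabilities
$$p_l=\frac1{1+e^{-LS_l/n-\tau(\lambda')}},\qquad S_l=\sum_{i>K}\epsilon_i(w_{il}-d/n).$$
- Activate an initial segment of $Q$ so that $|x|=a$. If this is impossible, leave $Q$ silent.

The summands of $S_l$ are bounded, and they are centered by the symmetry between columns 1 and 2. Any four entries of a row are asymptotically independent Bernoulli($\rho$) variables. So for distinct $l,l'\in A$, the pair $(S_l,S_{l'})/n$ converges in law to two independent $N(0,\nu^2)$ variables. By exchangeability and Chebyshev's inequality, for every continuous $\varphi$ on $[0,1]$,

$$\frac1n\sum_{l\in A}\varphi(p_l)\to(1-\delta)\,\mathbb E\varphi(p_{\lambda'}(G))\quad\text{in probability}. \tag{10}$$

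In particular, $Q$ has to supply $s\delta n+o(n)$ ones. Hence $|x|=a$ w.h.p.

Put $r_l=x_l-p_l$ on $A$ and $r_l=0$ elsewhere. Define

$$\Gamma=\frac1a\sum_{x_l=1}r_l-\frac1{n-a}\sum_{x_l=0}r_l,\qquad D=2\kappa L\Gamma-\frac{n^2}{a(n-a)}.$$

Given the weights, the two sums have means $\pm\sum_Ap_l(1-p_l)$ and variances $O(n)$. The variable $D$ is bounded, so (9) and (10) give

$$\mathbb E|D-D_*|\to0,\qquad D_*=\frac{2\kappa_0(1-\delta)LJ-1}{s(1-s)}>0. \tag{11}$$

**Step 3: one ordinary row.** Fix an ordinary row $i$. Condition on all other rows and on $x$, with $|x|=a$. Let $r^{(i)}$ be $r$ computed with row $i$ omitted from the sums $S_l$. Then $\|r-r^{(i)}\|_\infty=O(1/n)$.

By Bayes' formula, the density of row $i$ relative to the uniform law is proportional to $\prod_{l\in A}p_l^{x_l}(1-p_l)^{1-x_l}$. The row shifts each logit $LS_l/n+\tau(\lambda')$ by at most $L/n$. As a function of the logit, the logarithm of a factor has first derivative $x_l-p_l$ and a bounded second derivative. So the density at $w$ is proportional to

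$$\exp\Big(\frac Ln\,\epsilon U+O(1/n)\Big),\qquad \epsilon=w_2-w_1,\quad U=\sum_l(w_l-d/n)\,r^{(i)}_l. \tag{12}$$

Since $|U|\le n$, this density is bounded. By Hoeffding's inequality and a union bound, w.h.p. every ordinary row has $|z_i-\mu|\le R$.

Now condition also on $z_i=z$, where $|z-\mu|\le R$. Let $\mathbb E_z$ refer to the uniform law given $w\cdot x=z$. Under this law the row consists of a uniform $z$-subset of the active cells and an independent uniform $(d-z)$-subset of the silent cells. Thus

$$\mathbb E_z\epsilon=\frac{d-z}{n-a}-\frac za=-\frac{n(z-\mu)}{a(n-a)},\qquad \mathbb E_z\epsilon^2=2\kappa+O(R/n).$$

The mean of $w_l-d/n$ is $(z-\mu)/a$ on active cells and $-(z-\mu)/(n-a)$ on silent cells. Fixing $(w_1,w_2)$ changes each remaining mean by $O(1/n)$. So, given also $(w_1,w_2)$, the variable $U$ has mean $(z-\mu)\Gamma+O(1)$ and variance $O(n)$. Therefore

$$\frac Ln\mathbb E_z[\epsilon^2U]=2\kappa L\Gamma\,\frac{z-\mu}n+O\Big(\frac{R^2}{n^2}\Big),\qquad \mathbb E_zU^2=O(R^2).$$

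Expand the exponential in (12) to first order. The remainder has mean size $O(R^2/n^2)$, and the normalizing constant is $1+O(R/n)$. We obtain

$$\mathbb E[\epsilon_i\mid x,z_i,\text{other rows}]=D\,\frac{z_i-\mu}n+O\Big(\frac{\log^2n}n\Big), \tag{13}$$

uniformly on the event $|x|=a$, $|z_i-\mu|\le R$. So a row with a large overlap tends to favor the wrong cell.

**Step 4: sums over ordinary rows.** List the ordinary rows in rank order as $i_1,\dots,i_M$. Let $\mathcal F_k$ be generated by $x$, all overlaps, and $\epsilon_{i_1},\dots,\epsilon_{i_k}$.

On the event $i_k=i$, the data in $\mathcal F_{k-1}$ are determined by the conditioning in (13). So, whenever $|x|=a$ and $|z_{i_k}-\mu|\le R$,

$$\mathbb E[\epsilon_{i_k}\mid\mathcal F_{k-1}]=\mathbb E[D\mid\mathcal F_{k-1}]\,\frac{z_{i_k}-\mu}n+O\Big(\frac{\log^2n}n\Big).$$

By (11) and Doob's maximal inequality, w.h.p. $\mathbb E[D\mid\mathcal F_k]\ge D_*/2$ for all $k$. Apply Azuma's inequality with a union bound over $k\le M=O(n^2)$. W.h.p., for every $k$ with $z_{i_k}\ge\mu$,

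$$\sum_{u\le k}\epsilon_{i_u}\ge\frac{D_*}{2n}\sum_{u\le k}(z_{i_u}-\mu)-\frac{Ck\log^2n}n-\sqrt k\log n. \tag{14}$$

For $k\le n^{3/2}$, the right side is at least $-2n^{3/4}\log n$.

Suppose $k>n^{3/2}$, so that $M>n^{3/2}$. For a fixed input with $a$ ones, each of the events $z\ge\mu+\sqrt n$ and $z\le\mu-\sqrt n$ has probability bounded below. Each therefore occurs in at least $cM$ ordinary rows, except with probability $e^{-cM}$. By a union bound, w.h.p. this holds for all such inputs, including ours. At least $\min(k,cM)\ge ck$ terms of the sum on the right of (14) are then at least $\sqrt n$. So the right side is positive.

The same argument, with the rows revealed from the bottom, treats the overlaps below $\mu$. Thus w.h.p.

$$\sum_{u\le k}\epsilon_{i_u}\ge-2n^{3/4}\log n\ \text{ if }z_{i_k}\ge\mu,\qquad \sum_{u\ge k}\epsilon_{i_u}\le2n^{3/4}\log n\ \text{ if }z_{i_k}<\mu. \tag{15}$$

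**Step 5: special rows.** These rows will cover the deficits in (15). Let $\bar x$ be $x$ with the entries in $B$ replaced by $1/2$. Then

$$z_i=w_i\cdot\bar x+Y_i,\qquad Y_i=\frac12\sum_{(l,l')}(w_{il}-w_{il'})(x_l-x_{l'}).$$

The vector $\bar x$ is independent of the special rows, because $B$ always contains exactly $b$ ones. So w.h.p. $|w_i\cdot\bar x-\mu|\le R$ for all $i\le K$.

The number of pairs of $B$ on which a given row has unequal entries has mean $2\kappa b$. Its variance is $O(b)$, since the indicators for different pairs have covariance $O(1/n)$. As $K/b\to0$, Chebyshev's inequality shows that w.h.p. this number is at least $\kappa b$ for every special row.

Condition on all $\epsilon_i$ and all $|w_{il}-w_{il'}|$ for $i\le K$. The nonzero differences $w_{il}-w_{il'}$ are independent fair signs, because swapping two entries of a row preserves its law. Hence the $b$ terms of each $Y_i$ are independent. By Hoeffding's inequality, w.h.p. every $Y_i$ is within $R$ of its conditional mean.

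If $\epsilon_i=0$, this mean is zero. If $\epsilon_i\ne0$ and $w_{il}\ne w_{il'}$, then $\epsilon_i(w_{il}-w_{il'})$ is one of $k\le K$ fair signs whose majority is $x_l-x_{l'}$. By symmetry and Hölder's inequality, its correlation with the majority is

$$\frac1k\,\mathbb E|\text{sum of }k\text{ signs}|\ge\frac1{\sqrt{3k}}.$$

So the conditional mean of $\epsilon_iY_i$ is at least $\kappa b/(2\sqrt{3K})\ge cn^{0.55}$, which is much larger than $R$.

It follows that w.h.p. the special rows with $\epsilon_i=1$ have $z_i>\mu+2R$, and those with $\epsilon_i=-1$ have $z_i<\mu-2R$. All other rows lie between these values. So the two groups form a top block and a bottom block of the ranking. W.h.p. each block has at least $\kappa K/2>2n^{3/4}\log n+1$ rows.

**Step 6: all prefix sums.** Take a prefix whose last row has overlap at least $\mu$. Either it lies inside the top block, or it contains that block and (15) applies to its ordinary rows. In both cases its sum is at least 1.

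For any other prefix, consider the remaining rows. Either they lie inside the bottom block, or they contain that block and (15) applies. Their sum is at most zero, so the prefix sum is at least $\Sigma$. This proves (8).

**Step 7: counting.** Given the weights, $-\log\mathbb P(x_A\mid\mathbf w)$ is a sum of independent terms with means $h(p_l)$ and bounded variances. Fix $\eta>0$. By (10), w.h.p. the sampled input satisfies both (8) and

$$\mathbb P(x_A\mid\mathbf w)\le e^{-n\psi},\qquad \psi=(1-\delta)\,\mathbb Eh(p_{\lambda'}(G))-\eta.$$

So w.h.p. over the weights, these two properties hold with conditional probability at least $1/2$. Then at least $\frac12e^{n\psi}$ different inputs satisfy (8).

The same holds with cells 1 and 2 exchanged, which changes the sign of $\Sigma$. Since $m\to\infty$, w.h.p. $\Sigma\ne0$. For the orientation with $\Sigma\ge1$, all prefix sums of the counted inputs are positive.

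Every monotone code is a nonzero nonnegative combination of indicators of prefixes. Hence $\sum_i\epsilon_iy_i>0$ for all monotone codes, and the counted inputs are reversed. Letting $\eta,\delta\to0$ and then $\lambda'\to\lambda$ gives $\psi\to\Psi(\alpha,s)$. This completes the proofs of Theorems 1–3. ∎

### 7.5 Fixed thresholds

Let $X$ be the set of inputs with $n/2$ ones, $x_1=1$ and $x_2=0$. Put $N=n-2$. Identify $X$ with the balanced vectors $u\in\{\pm1\}^N$, by taking $2x-1$ on the remaining cells. We show that w.h.p.

$$H(x)=v_2-v_1=\sum_i(w_{i2}-w_{i1})\,\mathbf 1[w_i\cdot x\ge t_i]$$

is positive for some $x\in X$.

**Mean and covariance.** The numbers $\tau_i=(t_i-d/2)/\sqrt{\kappa_0n/4}$ are bounded, so $\bar\phi=\frac1m\sum_i\phi(\tau_i)$ is bounded below. By (6) and the local limit theorem,

$$\mathbb EH(x)=-2\bar\phi\sqrt{\kappa_0mn}\,\big(\sqrt\alpha+o(1)\big). \tag{16}$$

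For standard normal $G,G'$ with correlation $q$, put

$$\xi(q)=\frac1m\sum_i\mathbb P(G\ge\tau_i,\ G'\ge\tau_i).$$

Condition on the first two entries of a row, as for (6), and apply the central limit theorem to $(\zeta,\zeta')$. This gives

$$\operatorname{Cov}(H(x),H(x'))=2\kappa_0m\,\big(\xi(u\cdot u'/N)+o(1)\big). \tag{17}$$

The error is uniform, because the limit theorem applies along every subsequence on which the correlation and the standardized threshold converge.

The derivative in $q$ of a normal orthant probability is the bivariate density at its corner. So $\xi$ is increasing, and for $0\le q<1$,

$$\xi'(q)=\frac1m\sum_i\frac{e^{-\tau_i^2/(1+q)}}{2\pi\sqrt{1-q^2}}\ge\frac1m\sum_i\frac{\phi(\tau_i)^2}{\sqrt{1-q^2}}\ge\frac{\bar\phi^2}{\sqrt{1-q^2}}. \tag{18}$$

**The Gaussian maximum.** The kernel $\xi(u\cdot u'/N)$ is positive semidefinite on the whole cube. Indeed, it is an average of the second-moment kernels of $\mathbf 1[g\cdot u\ge\tau_i\sqrt N]$, with $g$ standard normal. Let $Z$ be the centered Gaussian process with this covariance. Its law is invariant under coordinate sign changes, so its Fourier–Walsh coefficients are independent.

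Let $Z_l$ collect the terms whose largest index is $l$. It equals $u_l$ times a function of $u_1,\dots,u_{l-1}$. Let $\mathcal R_l$ be a sum of $N-l$ fair signs. The average of $Z$ over the last $N-l$ coordinates has variance $\mathbb E\xi((l+\mathcal R_l)/N)$. Subtracting the same expression for $l-1$ gives

$$\operatorname{Var}Z_l(u)=\frac12\mathbb E\Big[\xi\Big(\frac{l+\mathcal R_l}N\Big)-\xi\Big(\frac{l-2+\mathcal R_l}N\Big)\Big]\ge\frac{(1-o(1))\,\bar\phi^2}{N\sqrt{1-l^2/N^2}}.$$

The inequality follows from (18), uniformly for $l/N$ in a compact subset of $(0,1)$.

Choose $u_1,u_2,\dots$ in turn so that each $Z_l(u)$ is nonnegative. The earlier choices are independent of the process $Z_l$. Therefore

$$\mathbb E\max_uZ(u)\ge\sqrt{2/\pi}\sum_l\sqrt{\operatorname{Var}Z_l}\ge(c_0-o(1))\,\bar\phi\sqrt{2n/\pi}. \tag{19}$$

Every sign vector becomes balanced after some initial segment is negated. So the cube is covered by $N+1$ images of $X$, and on each of them the maximum of $Z$ has the same law. By Gaussian concentration, restricting (19) to $X$ costs $O(\sqrt{\log n})$.

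**Return to the network.** Fix $\lambda>0$ and put $\beta=\lambda\sqrt{n/m}$. Apply Lemmas 5 and 6 to $\beta(H-\mathbb EH)$, using (17). Both errors are $o(n)$. Since $F$ exceeds the maximum by at most $n\log2$,

$$\beta\,\mathbb E\max_X(H-\mathbb EH)\ge\beta\sqrt{2\kappa_0m}\;\mathbb E\max_XZ-n\log2-o(n).$$

Divide by $\beta$, use (16) and (19), and take $\lambda$ arbitrarily large. Then

$$\mathbb E\max_XH\ge2\bar\phi\sqrt{\kappa_0mn}\,\Big(\frac{c_0}{\sqrt\pi}-\sqrt\alpha-o(1)\Big).$$

For $\alpha<c_0^2/\pi$ this is at least $c\sqrt{mn}$. Changing one row changes the maximum by at most 2. By McDiarmid's inequality, the maximum is positive with probability at least $1-e^{-cn}$. This proves Theorem 4. ∎
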